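# Note on error density estimation in nonparametric regression with a rounded covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surveys record age in whole years or in bands, and the bands do not shrink as the sample grows. Consider the model $y_i=m(x_i)+e_i$, with centred errors independent of the covariate, when only the band containing $x_i$ is observed. Residuals then fail to estimate the error density $f$. We show that two adjacent bands nevertheless determine $f$ in general, and we find the minimax rate. Assume that $m$ has smoothness $\alpha>2$ and positive derivative, that the design density is positive with smoothness $\alpha-1$, and that the errors have a bounded fourth moment and a characteristic function of exact order $(1+|t|)^{-\beta}$, $\beta>1$. Over compact nonparametric classes satisfying a generic nondegeneracy condition, the minimax mean integrated squared error has order
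$$n^{-(2\beta-1)/(2\beta+2)}+n^{-(2\alpha+2)/(2\alpha+2\beta-1)}.$$
Beyond $\beta=1+\frac12\sqrt{6\alpha+7}$, a smoother error density is therefore harder to estimate. In the same setting the error variance is root-$n$ estimable for $\beta<3/2$ and not for $\beta>3/2$.

AMS classification: 62G07, 62G08, 62G20. JEL classification: C14, D31.

Keywords: Error density; Rounded covariate; Blind deconvolution; Minimax rate; Income distribution.

## 1. Introduction

Consider the regression model
$$y_i=m(x_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the $(x_i,y_i)$ are independent copies of $(X,Y)$ and $m$ is unknown. The errors are centred and independent of the covariates, with unknown density $f$ and variance $\sigma^2$. Li and Chai (Discussion Paper A-554) estimate $f$ and $\sigma^2$ from kernel regression residuals, and apply the method to household income against age. Their theory gives $X$ a density, while their data give age as a whole number between 20 and 85. If income depends on true age, one really observes copies of $(J,Y)$, where
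$$J=j\quad\text{when}\quad \xi_{j-1}\le X<\xi_j,\qquad j=1,\dots,K,\tag{1.2}$$
and the $K\ge2$ cells are fixed. The variation of $m$ inside a cell passes into the residuals, however large $n$ is. Can $f$ still be estimated, and how fast?

For an exactly observed covariate, residual-based estimators were also studied by Ahmad (1992), Plancade (2009) and Samb (2011). Efromovich (2005) showed that, under mild smoothness conditions, $f$ can be estimated as well as if the errors were observed. The variance is then root-$n$ estimable (Hall, Kay and Titterington, 1990). For an interval-valued covariate, Manski and Tamer (2002) obtain bounds on a monotone regression function under mean independence.

The closest work concerns deconvolution with unknown noise. Pei and Shen (2016) observe a noisy variable together with the sign of its true value. They identify both distributions in the bounded discrete case under a rank condition, and in the continuous case for normal noise. The identification theorem of Gassiat, Le Corff and Lehéricy (2022), applied to $(m(X),J)$, gives uniqueness among models that all satisfy the condition of Proposition 2.1 below. Their rates concern the signal and are logarithmic. We know of no minimax rate for the error density under (1.2).

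Under the assumptions of Section 2, we prove that the minimax mean integrated squared error has order
$$n^{-\frac{2\beta-1}{2\beta+2}}+n^{-\frac{2\alpha+2}{2\alpha+2\beta-1}}.\tag{1.3}$$
The first term is the rate when $m$ and the design are known. The second has a different origin. Variance can be moved from $m(X)$ to the error, and only the sharp edges of the cells reveal the move. A smooth error density hides those edges, so this term grows with $\beta$.

Several tools are borrowed. We eliminate $f$ by the cross relation of blind channel identification (Xu, Liu, Tong and Kailath, 1995), which Pei and Shen also use. The operator in Lemma 2.2 is a version of the continuous resultant of Gohberg and Heinig (1976). The lower bounds use Fourier estimates in the manner of Fan (1991), and an exchange between mean and variance appears, for exact covariates, in Wang, Brown, Cai and Levine (2008). An exponent like the second one in (1.3) occurs in the change-point problem of Goldenshluger, Tsybakov and Zeevi (2006).

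Section 2 gives the assumptions and the analytic preliminaries. Section 3 constructs the estimators and proves the rates. Section 4 returns to income data.

## 2. Assumptions and Preliminaries

Let $X$ have density $r$ on $[\xi_0,\xi_K]$ and let $m$ be increasing. Let $q$ be the density of $m(X)$, so that $q(m(x))=r(x)/m'(x)$. Put
$$a_j=m(\xi_j),\quad I_j=[a_{j-1},a_j],\quad q_j=q1_{I_j},\quad L_j(z)=\int e^{zy}q_j(y)\,dy .$$
Write $g^*(t)=\int e^{ity}g(y)\,dy$, $\phi=f^*$ and $\langle t\rangle=1+|t|$. Then
$$\psi_j(t):=E\big[e^{itY}1\{J=j\}\big]=\phi(t)q_j^*(t).\tag{2.1}$$
The law of the data thus depends on $(m,r)$ only through $\theta=(a_0,\dots,a_K,q)$. Convergence of parameters means convergence of the $a_j$ and $C^1$ convergence of the densities after affine rescaling to $[0,1]$. The Hölder space $C^s$ is defined through derivatives of order less than $s$. Fix $\alpha>2$, $\beta>1$ and $A\ge1$. Assume that

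(i) $|a_j|\le A$, $a_j-a_{j-1}\ge1/A$, and on $[a_0,a_K]$ we have $q\ge1/A$ and $\|q\|_{C^{\alpha-1}}\le A$;

(ii) $L_1$ and $L_2$ have no common complex zero;

(iii) the points $(a_j,\log q(a_j))$, $j=0,1,2$, are not collinear, and $a_1-a_0\ne a_2-a_1$;

(iv) $\theta\in\Theta$, a closed, hence compact, set of parameters satisfying (i)–(iii);

(v) $\Theta$ contains some $\theta^0$ with $q^0\in C^\infty$, and every $\theta$ with the same end points and cell probabilities for which $\|q-q^0\|_{C^{\alpha-1}}$ is small enough;

(vi) $f\in F_\beta$, the class of centred densities with $\int y^4f\le B$ and $B^{-1}\langle t\rangle^{-\beta}\le|\phi(t)|\le B\langle t\rangle^{-\beta}$, where $B$ is large enough in terms of $\beta$.

Condition (i) holds for some $A$ if $m\in C^\alpha$, $r\in C^{\alpha-1}$ and $m',r>0$. Constants $c,C$ are uniform over $\Theta\times F_\beta$ and may change from line to line.

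**Lemma 2.1.** Let $H$ be entire, and a quotient of bounded analytic functions in each half-plane $\pm\operatorname{Re}z>0$. If $H(x)=o(|x|)$ on the real axis, then $H$ is constant.

*Proof.* By Krein's theorem (Rosenblum and Rovnyak, 1994, Chapter 6), an entire function with this half-plane property has exponential type $\limsup_{|x|\to\infty}|x|^{-1}\log^+|H(x)|$, with $x$ real. So $(H(z)-H(0))/z$ has type zero and tends to zero along a line. By the Phragmén–Lindelöf principle it vanishes. ∎

**Proposition 2.1.** Consider all models in which $q$ is bounded above and away from zero on $[a_0,a_K]$, and $f$ is any centred density. If $L_1,\dots,L_K$ have no common zero, no other such model gives the same law of $(J,Y)$. If they have a common zero, there is an $f$ which that law does not determine.

*Proof.* Let $(\tilde\theta,\tilde f)$ give the same law. By (2.1) near $t=0$ and analytic continuation, $H=\tilde L_j/L_j$ does not depend on $j$. If there is no common zero, $H$ is entire. Write
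$$e^{(a_1-\tilde a_1)z}H(z)=\frac{e^{-\tilde a_1z}\tilde L_j(z)}{e^{-a_1z}L_j(z)} .$$
Take $j=1$ in the right half-plane and $j=2$ in the left. Numerator and denominator are bounded there, and both have exact order $1/|x|$ along the real half-axis. Lemma 2.1 gives $H(z)=Ce^{(\tilde a_1-a_1)z}$. The law of $(J,Y)$ fixes $\int q_1$ and $\int yq_1$, so $H=1$. Hence $\tilde\theta=\theta$, and $\tilde\phi=\phi$ because the zeros of $q_1^*$ are isolated.

Now let $w$ be a common zero. It is not real, and $\bar w$ is also a common zero. For $w'\ne w$ close to $w$, with $\operatorname{Re}w'\ne0$, put
$$H(z)=\frac{(1-z/w')(1-z/\bar w')}{(1-z/w)(1-z/\bar w)} .$$
The function $L_j(z)/(z-w)$ is the transform of $1_{I_j}(y)\int_y^{a_j}e^{w(s-y)}q(s)\,ds$. By partial fractions, $HL_j$ is the transform of a real function $\tilde q_j$ on $I_j$, uniformly close to $q_j$ and of equal mass. Also $1/H(it)$ is the Fourier transform of a signed measure $\rho$ with mass one and exponential tails. For a Laplace density $f$ with large scale $b$,
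$$(f*\rho)/f\ge1-\int(e^{|y|/b}-1)\,d|\rho|(y)>0 .$$
So $(\tilde q,f*\rho)$, after recentring, gives the same law as $(q,f)$, and $f*\rho$ is not a translate of $f$. ∎

Put $c_j=q(a_j)$. For $q\in C^1$, the distributional derivative of $q_j$ is $Dq_j=c_{j-1}\delta_{a_{j-1}}-c_j\delta_{a_j}+q'1_{I_j}$. The Riemann–Lebesgue lemma gives, uniformly on compact sets of parameters,
$$zL_j(z)=c_je^{a_jz}-c_{j-1}e^{a_{j-1}z}+o\big(|e^{a_jz}|+|e^{a_{j-1}z}|\big),\qquad |z|\to\infty.\tag{2.2}$$

**Proposition 2.2.** Among parameters with positive $q\in C^1$, conditions (ii) and (iii) hold on an open dense set.

*Proof.* Condition (iii) is open and dense. Let $\theta$ satisfy it, let $\theta^\nu\to\theta$, and let $z_\nu$ be a common zero of $L_1^\nu$ and $L_2^\nu$. If $|z_\nu|\to\infty$, then (2.2) gives $\log(c_j/c_{j-1})+(a_j-a_{j-1})\operatorname{Re}z_\nu\to0$ for $j=1,2$, contrary to (iii). So near $\theta$ all common zeros lie in a fixed disc, and openness follows.

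The disc contains finitely many zeros of $L_1$, none at the origin. Let $g$ be the derivative of a smooth bump inside $I_2$, so narrow that the transform of $g$ vanishes at none of them. Then $q+\eta g$ satisfies (ii) for all small $\eta\neq0$. ∎

In particular, sets $\Theta$ as in (iv) and (v) exist near every such parameter, for $A$ large enough.

Write $\mathbf q=(q_1,q_2)$. For $v=(v_1,v_2)\in L^2(I_1)\times L^2(I_2)$, extended by zero, define
$$Sv=Dq_1*v_2-Dq_2*v_1,\qquad \ell(v)=\textstyle\int v_1\big/\int q_1 .$$
Then $S\mathbf q=0$, and $Sv$ is supported in $\Omega_0=[-2A,2A]$. Call $v$ *pinned* if each $v_j$ is continuous and vanishes at both ends of $I_j$.

**Lemma 2.2.** Uniformly in $\theta\in\Theta$:

(a) $\|v-\ell(v)\mathbf q\|_2\le C\|Sv\|_2$.

(b) There are a linear map $R:L^2(\Omega_0)\to L^2(I_1)\times L^2(I_2)$ and a signed measure $\lambda$ on $\Omega_0$, both of norm at most $C$, such that $v=RSv+\mathbf q\int Sv\,d\lambda$ for all pinned $v$.

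(c) $|\mathbf q^*(t)|\ge c_*/\langle t\rangle$ for real $t$, with $c_*>0$.

*Proof.* The atoms of $Dq_1$ and $Dq_2$ contribute to $Sv$ the function
$$S_0v=\{c_0v_2(\cdot-a_0)+c_2v_1(\cdot-a_2)\}-c_1\{v_1(\cdot-a_1)+v_2(\cdot-a_1)\}.$$
Within each pair of braces, the two supports meet in at most one point. Choose $\gamma$ with $c_0e^{\gamma a_0}=c_2e^{\gamma a_2}$. The triangle inequality gives
$$\|e^{\gamma y}S_0v\|_p\ge|c_0e^{\gamma a_0}-c_1e^{\gamma a_1}|\;\|e^{\gamma y}v\|_p,\qquad p=2,\infty .$$
The factor on the right is nonzero by (iii). By compactness,
$$\|v\|_p\le C\|S_0v\|_p.\tag{2.3}$$

Suppose $Sv=0$, and let $N_j(z)=\int e^{zy}v_j(y)\,dy$. Then $N_1/L_1=N_2/L_2$ is entire by (ii). It has the half-plane property, as in Proposition 2.1, and it is $O(|x|^{1/2})$ on the real axis by the Cauchy–Schwarz inequality. By Lemma 2.1, $v$ is a multiple of $\mathbf q$.

If (a) fails, there are $\theta^\nu\to\theta$ and $v^\nu$ with $\|v^\nu\|_2=1$, $\int v_1^\nu=0$ and $\|S^\nu v^\nu\|_2\to0$. Pass to a weak limit $v$. The Fourier transforms converge pointwise and boundedly, so $Sv=0$ and $\int v_1=0$. Thus $v=0$. The absolutely continuous parts of $Dq_j^\nu$ converge in $L^2$, so Plancherel's identity and dominated convergence give $\|(S^\nu-S_0^\nu)v^\nu\|_2\to0$. This contradicts (2.3).

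For (b), let $v$ be pinned and $w=v-\ell(v)\mathbf q$. By (2.3) and (a),
$$\|w\|_\infty\le C(\|Sw\|_\infty+\|w\|_2)\le C\|Sv\|_\infty .$$
Since $w_1(a_0)=-\ell(v)c_0$, we get $|\ell(v)|\le C\|Sv\|_\infty$. As $Sv$ is continuous, the Hahn–Banach and Riesz theorems give $\lambda$ with $\ell(v)=\int Sv\,d\lambda$. By (a), the map $Sv\mapsto w$ extends to a bounded $R$.

Part (c) follows from (ii) for bounded $t$. For large $t$ it follows from (2.2), since $c_0,c_1,c_2$ are not all equal. ∎

We next compare two parameters $\theta,\tilde\theta\in\Theta$. A tilde marks the objects belonging to $\tilde\theta$. For $j=1,2$ let $d_j=q_j-\tilde q_j$, and let $u_j$ and $U_j$ be its first and second primitives from $-\infty$. With $\Omega=[-3A,3A]$, put
$$\Delta=\|u\|_{L^2(\Omega)},\qquad \mu=\sum_{j=1}^2\sum_{l=0}^1\Big|\int y^ld_j\Big|,\qquad \tau=\max_{j\le2}|a_j-\tilde a_j| .$$
Let $W=\tilde q_1*q_2-\tilde q_2*q_1$, and let $V$ be its primitive from $-\infty$. Then
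$$W=D\tilde q_1*u_2-D\tilde q_2*u_1,\qquad V=D\tilde q_1*U_2-D\tilde q_2*U_1.\tag{2.4}$$
Since $u_j$ is constant on $[A,\infty)$, integration by parts and (2.4) give
$$\mu+\|\langle t\rangle^{-1}d^*\|_2+\|W\|_2\le C\Delta.\tag{2.5}$$
Outside $\tilde I_j$, the bounded function $d_j$ is supported within distance $\tau$ of $\tilde I_j$. Hence, on $\Omega\setminus\tilde I_j$,
$$|u_j(y)|\le\mu+A\tau1\{\operatorname{dist}(y,\tilde I_j)\le\tau\},\qquad |U_j(y)|\le C(\mu+\tau^2).\tag{2.6}$$

Fix an integer $N\ge\alpha+\beta$ and a real kernel $k\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,N$. By (iii), the four points of
$$\Sigma=\{\tilde a_0+\tilde a_1,\ \tilde a_0+\tilde a_2,\ 2\tilde a_1,\ \tilde a_1+\tilde a_2\}$$
are uniformly separated. Let $s(x)=1$ if $(x,x+h)$ misses $\Sigma$, and $s(x)=-1$ otherwise. For small $h$, the one-sided smoother
$$Q_hg(x)=\int k(y)\,g\big(x+s(x)hy\big)\,dy$$
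never averages across a point of $\Sigma$.

**Lemma 2.3.** For all $\theta,\tilde\theta\in\Theta$ and all $h$ below a fixed $h_0>0$:

(a) $\tau\le C\Delta^{4/5}$;

(b) $\|Q_hW-W\|_2\le C(h^\alpha+\tau^{3/2})$ and $\|Q_hV-V\|_\infty\le C(h^{\alpha+1}+\tau^2)$;

(c) $\Delta\le C\big(\|k^*(ht)W^*(t)\|_2+\mu+h^\alpha\big)$.

*Proof.* (a) It suffices to treat small $\Delta$. By compactness $\tau$ is then small, so $I_j\cap\tilde I_j$ has length at least $1/(2A)$. There $u_j''$ is bounded, and the Gagliardo–Nirenberg inequality gives $|u_j|\le C\Delta^{4/5}$. At the left end of the intersection, $|u_j|\ge|a_{j-1}-\tilde a_{j-1}|/A$. At the right end, $|u_j-\int d_j|\ge|a_j-\tilde a_j|/A$. Now use (2.5).

(b) The function $W$ is uniformly Lipschitz. Consider $\tilde q_1*q_2$ between consecutive sums of an end point of $\tilde I_1$ and one of $I_2$. There its second derivative $D\tilde q_1*Dq_2$ is a combination of translates of $\tilde q'1_{\tilde I_1}$ and $q'1_{I_2}$, and of their convolution. That convolution is an integral with affine limits, so every term is bounded in $C^{\alpha-2}$. The same holds for $\tilde q_2*q_1$. Thus $W$ is bounded in $C^\alpha$ on every interval at distance more than $\tau$ from $\Sigma$.

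On each component of $\mathbb R\setminus\Sigma$, extend $W$ from that inner interval by Taylor polynomials, obtaining $W^\sharp$. If the inner interval is empty, then $\tau\ge c$ and we take $W^\sharp=0$. The function $W^\sharp$ is bounded in $C^\alpha$. It differs from $W$ by at most $C\tau$, on a set of length at most $2\tau$. Taylor's formula for $W^\sharp$ and its primitive gives both bounds.

(c) Let $v_j=u_j1_{\tilde I_j}$. By (2.4) and (2.6),
$$\|u-v\|_{L^2(\Omega)}+\|W-\tilde Sv\|_2+|\tilde\ell(v)|\le C(\mu+\tau^{3/2}).$$
Put $G=\|k^*(ht)W^*\|_2$, so that $\|Q_hW\|_2\le CG$. Lemma 2.2(a) and parts (a) and (b) give
$$\Delta\le C(G+\mu+h^\alpha+\Delta^{6/5}).$$
This proves (c) for $\Delta$ below some $\Delta_0>0$. By the first part of the proof of Proposition 2.1, $W=0$ and $\mu=0$ imply $\Delta=0$. So $\|W\|_2+\mu\ge c$ on the compact set of pairs with $\Delta\ge\Delta_0$. The Lipschitz bound gives $\|W\|_2\le C(G+h)$, which settles this case when $h_0$ is small. ∎

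## 3. Main Results

We use two smoothing parameters, one for the cell edges and one for the error density:
$$h=n^{-1/(2\alpha+2\beta-1)},\qquad T=n^{1/(2\beta+2)} .$$
Let $\epsilon_n^2$ equal $n^{-1}$, $n^{-1}\log n$ or $h^{2\alpha+2}$ according as $\beta<3/2$, $\beta=3/2$ or $\beta>3/2$. Since $h^{2\alpha+2}=h^{3-2\beta}/n$, we always have $h^{\alpha+1}+n^{-1/2}\le C\epsilon_n$. For a random variable $Z$ write $\|Z\|_{(4)}=(E|Z|^4)^{1/4}$.

Split the sample into halves. Let $\hat\psi$ and $\check\psi$ be the empirical versions of $\psi=(\psi_1,\psi_2)$ from the first and second half. Let $M_{jl}$ be the first-half average of $Y^l1\{J=j\}$. For $\vartheta\in\Theta$ define
$$\Gamma_n(\vartheta)=\big\|\langle t\rangle^\beta k^*(ht)\big(q_1^{\vartheta*}\hat\psi_2-q_2^{\vartheta*}\hat\psi_1\big)\big\|_2+\sqrt n\,h^\alpha\sum_{j=1}^2\sum_{l=0}^1\Big|M_{jl}-\int y^lq_j^\vartheta\Big| .$$
Choose the pilot $\tilde\theta$ from a fixed countable dense subset of $\Theta$, with $\Gamma_n(\tilde\theta)\le\inf\Gamma_n+h^\alpha$. The notation of Lemma 2.3 now refers to this pilot and the true $\theta$.

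**Lemma 3.1.** We have $\|\Delta\|_{(4)}\le Ch^\alpha$, $\|\mu\|_{(4)}\le Cn^{-1/2}$ and $E\tau^4\le Ch^{2\alpha+2}$.

*Proof.* Let $\Gamma$ be the same contrast with expectations in place of averages. Then $\Gamma(\theta)=0$. We have $|q_j^{\vartheta*}(t)|\le C/\langle t\rangle$ and $\|\hat\psi_j(t)-\psi_j(t)\|_{(4)}\le Cn^{-1/2}$. By Minkowski's inequality, $Z=\sup|\Gamma_n-\Gamma|$ satisfies
$$\|Z\|_{(4)}\le C(n^{-1/2}h^{1/2-\beta}+h^\alpha)\le Ch^\alpha .$$
Also $\Gamma(\tilde\theta)\le2Z+h^\alpha$, and
$$\tilde q_1^*\psi_2-\tilde q_2^*\psi_1=\phi W^*.\tag{3.1}$$
Since $\sqrt nh^\alpha\ge1$, condition (vi) and Lemma 2.3(c) give the first two bounds. The third follows from Lemma 2.3(a) and $16\alpha/5\ge2\alpha+2$. ∎

Given any approximation $p=(p_1,p_2)$ of $\mathbf q^*$, estimate $\phi$ by
$$\Phi[p]=\frac{\bar p_1\hat\psi_1+\bar p_2\hat\psi_2}{\max\{|p|,\ c_*/\langle t\rangle\}^2}.$$
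Write $\hat\psi=\phi p+(\hat\psi-\psi)+\phi(\mathbf q^*-p)$. By Lemma 2.2(c), $c_*/\langle t\rangle-|p|\le|p-\mathbf q^*|$. Therefore
$$|\Phi[p]-\phi|\le C\langle t\rangle\big(|\hat\psi-\psi|+\langle t\rangle^{-\beta}|p-\mathbf q^*|\big).\tag{3.2}$$

The pilot has accuracy $h^\alpha$, whereas (1.3) requires $h^{\alpha+1}$. We gain the extra factor by estimating $V$ pointwise and inverting (2.4).

Let $\chi\in C_c^\infty$ equal one on $\Omega$. For $x\in\Omega_0$ put
$$\omega_x(w)=\chi(w)\int k(y)\,1\{w\le x+s(x)hy\}\,dy .$$
Then $\int\omega_xW=Q_hV(x)$. The derivative of $\omega_x$ is a rescaled copy of $-k$ plus a fixed smooth function. Hence, for every $b>0$,
$$|\omega_x^*(t)|\le C_b\langle t\rangle^{-1}\langle ht\rangle^{-b}.\tag{3.3}$$
Let $\tilde\phi(t)$ be a nearest point to $\Phi[\tilde{\mathbf q}^*](t)$ in $\{z:|z|\ge B^{-1}\langle t\rangle^{-\beta}\}$. This projection at most doubles the distance to $\phi(t)$. Define
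$$\hat V(x)=\operatorname{Re}\frac1{2\pi}\int\overline{\omega_x^*}\;\frac{\tilde q_1^*\check\psi_2-\tilde q_2^*\check\psi_1}{\tilde\phi}\,dt,\qquad \hat U=\tilde R\hat V+\tilde{\mathbf q}\int\hat V\,d\tilde\lambda .$$

**Lemma 3.2.** We have $E\|\hat U-U\|^2_{L^2(\Omega)}\le C\epsilon_n^2$.

*Proof.* Condition on the first half, and take $b$ large in (3.3). The statistic $\hat V(x)$ is an average of independent terms. The densities $f*q_j$ are bounded by $A$, so Plancherel's identity bounds its variance by
$$Cn^{-1}\int\langle t\rangle^{2\beta-4}\langle ht\rangle^{-2b}dt\le C\epsilon_n^2 .$$
By (3.1), its mean differs from $Q_hV(x)$ by at most $C\|W\|_2Z'$, where
$$Z'=\big\|\langle t\rangle^{-1}\langle ht\rangle^{-b}(\phi/\tilde\phi-1)\big\|_2 .$$
From (3.2), $|\phi/\tilde\phi-1|\le C(\langle t\rangle^{\beta+1}|\hat\psi-\psi|+\langle t\rangle|d^*|)$. With (2.5) and Lemma 3.1, this gives
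$$\|Z'\|_{(4)}\le C\big(n^{-1/2}h^{-\beta-1/2}+h^{-1}\|\Delta\|_{(4)}\big)\le Ch^{\alpha-1}.$$
By Lemma 2.3(b), the conditional mean square of $\hat V(x)-V(x)$ is, for every $x\in\Omega_0$, at most
$$\Xi=C\big(\epsilon_n^2+\Delta^2Z'^2+\tau^4+\mu^2\big).$$
Since $2\alpha-1\ge\alpha+1$, we have $E\Xi\le C\epsilon_n^2$.

On $\tilde I_j$, subtract from $U_j$ its affine interpolant at the end points. Extended by zero, the results form a pair $v$ that is pinned for $\tilde\theta$. By (2.6) and (2.4), both $\sup_\Omega|U-v|$ and $\sup_{\Omega_0}|V-\tilde Sv|$ are at most $C(\mu+\tau^2)$. Lemma 2.2(b) gives
$$\hat U-v=\tilde R(\hat V-\tilde Sv)+\tilde{\mathbf q}\int(\hat V-\tilde Sv)\,d\tilde\lambda .$$
Both $\tilde R$ and $\tilde\lambda$ depend only on the first half. By the Cauchy–Schwarz inequality and Fubini's theorem, the conditional mean of $\|\hat U-v\|_2^2$ is at most $C\Xi$. ∎

For the lower bounds, let $f_0$ have characteristic function
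$$\phi_0(t)=\tfrac12(1+t^2/\beta)^{-\beta/2}+\tfrac12e^{-|t|}(1+|t|+t^2/3).$$
It mixes a bounded variance-gamma density with the density proportional to $(1+y^2)^{-3}$. So $f_0\asymp\langle y\rangle^{-6}$, $\phi_0\asymp\langle t\rangle^{-\beta}$, and the first three derivatives of $\phi_0$ are $O(\langle t\rangle^{-\beta})$. We take $B$ so large that $F_\beta$ contains every centred density with
$$|f-f_0|\le f_0/2,\qquad|\phi-\phi_0|\le\phi_0/2.\tag{3.4}$$
For such densities, $f*q_j\ge c\langle y\rangle^{-6}$. If $P$ and $P'$ are the laws of one observation in two such models, Plancherel's identity gives
$$\chi^2(P',P)\le C\sum_{j=1}^K\sum_{l=0}^3\big\|D^l(\psi_j^{P'}-\psi_j^{P})\big\|_2^2.\tag{3.5}$$

**Lemma 3.3.** Let $\beta>3/2$ and $\epsilon=\eta h^{\alpha+1}$, with $\eta>0$ small and fixed. For large $n$ there is $(\theta^1,f_1)\in\Theta\times F_\beta$ whose law has $\chi^2$ divergence at most $C\eta^2/n$ from that of $(\theta^0,f_0)$, while $\|f_1-f_0\|_2\ge c\epsilon$ and the error variances differ by $2\epsilon$.

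*Proof.* Removing variance $2\epsilon$ from each cell would replace $q_j^0$ by $q_j^0-\epsilon D^2q_j^0$. This is not a function, because
$$D^2q_j^0=(q^0)''1_{I_j}+\sum_{a\in\{a_{j-1},a_j\}}(b_{ja}\delta_a+b_{ja}'D\delta_a)$$
for certain constants $b_{ja},b'_{ja}$. In this formula replace $\delta_a$ by $h^{-1}k(\pm(y-a)/h)$, with the sign that puts the support inside $I_j$. Call the result $g_j$, and set $q_j^1=q_j^0-\epsilon g_j$. Then
$$q_j^{1*}=(1+\epsilon t^2)q_j^{0*}-\epsilon E_j,\qquad E_j(t)=\sum_ae^{ita}(b_{ja}-itb_{ja}')\big(k^*(\pm ht)-1\big).$$
The cell probabilities are unchanged, since $E_j(0)=0$. The sum $\sum_jg_j$ is $(q^0)''$ plus smooth bumps, and has $C^{\alpha-1}$ norm at most $Ch^{-\alpha-1}$. So $\theta^1\in\Theta$ by (v).

Let $\zeta\in C_c^\infty$ be even, with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Put
$$\phi_1=(1-\kappa)\phi_0,\qquad \kappa(t)=\zeta(ht)\frac{\epsilon t^2}{1+\epsilon t^2}.$$
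The functions $h^2\epsilon^{-1}\kappa(\cdot/h)$ are bounded in $C_c^\infty$. Hence $\kappa=g^*$ for a real even $g$ with $\int\langle y\rangle^6|g|\le C\epsilon h^{-2}\to0$. It follows that $f_1=f_0-f_0*g$ is a symmetric density satisfying (3.4). The behaviour of $\kappa$ on $[-1,1]$ gives the claims on the distance and the variances.

Finally,
$$\psi_j^1-\psi_j^0=\epsilon\phi_0\big\{t^2(1-\zeta(ht))q_j^{0*}-(1-\kappa)E_j\big\}.$$
By the vanishing moments of $k$, this function and its first three derivatives are at most $C\epsilon\langle t\rangle^{1-\beta}\min\{1,(h\langle t\rangle)^N\}$ in modulus. Since $\beta>3/2$, (3.5) gives $\chi^2\le C\epsilon^2h^{2\beta-3}=C\eta^2/n$. ∎

**Theorem 3.1. Minimax rate for the error density.** Under (i)–(vi), with the infimum over all estimators based on $n$ copies of $(J,Y)$,
$$\inf_{\hat f}\sup_{\Theta\times F_\beta}E\|\hat f-f\|_2^2\asymp n^{-\frac{2\beta-1}{2\beta+2}}+n^{-\frac{2\alpha+2}{2\alpha+2\beta-1}}.$$
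If $\theta$ is known, the minimax risk has the order of the first term.

*Proof.* The two terms are $T^{1-2\beta}=T^3/n$ and $h^{2\alpha+2}$.

*Upper bound.* Take $p=\tilde{\mathbf q}^*$ if $\beta\le3/2$, and $p=\tilde{\mathbf q}^*-t^2\hat U^*$ otherwise. Define
$$\hat f_n(y)=\operatorname{Re}\frac1{2\pi}\int_{-T}^Te^{-ity}\,\Phi[p](t)\,dt .$$
By (3.2),
$$E\|\hat f_n-f\|_2^2\le CT^{1-2\beta}+CE\int_{-T}^T\langle t\rangle^{2-2\beta}|p-\mathbf q^*|^2dt.\tag{3.6}$$
If $\theta$ is known, we take $p=\mathbf q^*$ instead, and the last term vanishes.

For $\beta\le3/2$, (2.5) and Lemma 3.1 bound the last term by $CT^{4-2\beta}h^{2\alpha}$. This suffices, because $T^3h^{2\alpha}\le1$ follows from
$$\frac{2\alpha}{2\alpha+2\beta-1}\ge\frac4{2\beta+3}\ge\frac3{2\beta+2}.$$

For $\beta>3/2$, two integrations by parts give $d^*=-t^2(U1_\Omega)^*+O(\mu\langle t\rangle)$. By Lemmas 3.1 and 3.2, $E\|\langle t\rangle^{-2}(p-\mathbf q^*)\|_2^2\le Ch^{2\alpha+2}$. The last term of (3.6) is then at most $C(1+T^{6-2\beta})h^{2\alpha+2}$. This suffices, because $T^5h^{2\alpha+2}\le1$ follows from
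$$\frac{2\alpha+2}{2\alpha+2\beta-1}\ge\frac6{2\beta+3}\ge\frac5{2\beta+2}.$$

*Lower bound.* Fix $\theta$. Take a real even function $g$ with $\int g=1$ and $g^*\in C_c^\infty(-\frac12,\frac12)$. For signs $s_l=\pm1$, indexed by integers, put
$$f_s(y)=f_0(y)+\eta T^{-\beta}g(y)\sum_{T<l\le2T}s_l\cos(ly).$$
Since $\beta>1$, these are centred densities satisfying (3.4) for small $\eta$. The summands are orthogonal, each with squared norm $c\eta^2T^{-2\beta}$. The function $q_j^*$ and its first three derivatives are $O(1/\langle t\rangle)$. So by (3.5), changing one sign gives $\chi^2\le C\eta^2T^{-2\beta-2}=C\eta^2/n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) yields the lower bound $cT^{1-2\beta}$.

For $\beta>3/2$, Lemma 3.3 and the two-point method yield $ch^{2\alpha+2}$. For $\beta\le3/2$, we have $h^{2\alpha+2}\le1/n\le T^{1-2\beta}$. ∎

**Theorem 3.2. Minimax rate for the error variance.** Under (i)–(vi),
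$$\inf_{\hat\sigma^2}\sup_{\Theta\times F_\beta}E(\hat\sigma^2-\sigma^2)^2\asymp\begin{cases}n^{-1},&1<\beta<3/2,\\[2pt] n^{-\frac{2\alpha+2}{2\alpha+2\beta-1}},&\beta>3/2.\end{cases}$$
At $\beta=3/2$ the risk lies between $c/n$ and $C(\log n)/n$.

*Proof.* We have $EM_{12}=\int y^2q_1+\sigma^2\int q_1$ and $\int y^2d_1=2\int_\Omega U_1+O(\mu)$. By Lemmas 3.1 and 3.2, the estimator
$$\hat\sigma_n^2=\Big(M_{12}-\int y^2\tilde q_1-2\int\hat U_1\Big)\Big/\int\tilde q_1$$
has risk at most $C\epsilon_n^2$.

Lemma 3.3 gives the lower bound for $\beta>3/2$. For the bound $c/n$, fix $\theta$ and compare $f_0$ with $f_0+\eta n^{-1/2}g''$, where $g$ is as in the preceding proof. The variances differ by $2\eta n^{-1/2}$, and (3.5) gives $\chi^2\le C\eta^2/n$. ∎

The usual smoothness classes bound $|\phi|$ only from above. With a rounded covariate they admit no polynomial rate.

**Proposition 3.1.** Assume (i)–(v) and let $s>0$. Let $G_s$ be the class of centred densities with $\int y^4f\le B'$ and $\int\langle t\rangle^{2s}|\phi|^2\le B'$, where $B'$ is large enough in terms of $s$. Then, for every $\gamma>0$,
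$$n^\gamma\inf_{\hat f}\sup_{\Theta\times G_s}E\|\hat f-f\|_2^2\to\infty .$$

*Proof.* In Lemma 3.3 we have $0\le\phi_1\le\phi_0$ and $f_1\le2f_0$. Both $\phi_0(t)$ and the fourth moment of $f_0$ decrease with $\beta$. So one $B'$ ensures $f_0,f_1\in G_s$ for every $\beta\ge s+2$ and all large $n$. For each such $\beta$ the risk is at least $c_\beta n^{-(2\alpha+2)/(2\alpha+2\beta-1)}$. Choose $\beta$ so that this exponent is smaller than $\gamma$. ∎

## 4. Application to Income Distribution

We draw some consequences for regressions of log income on age. No data are analysed here.

With age recorded in cells, the population residual is $Y-E(Y\mid J)$. Its density is $f$ convolved with the law of $m(X)-E\{m(X)\mid J\}$. In a cell of width $w$ where the profile has slope $b$, the added variance is about $b^2w^2/12$. This is small for the one-year cells of Li and Chai, and a hundred times larger for ten-year bands. Theorems 3.1 and 3.2 show that, under (i)–(vi), it can be removed without exact ages or a parametric profile, and they give the cost.

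Li and Chai find that income falls after the age of 50 to 60, so their profile is not monotone. Our estimators and their analysis use only two adjacent cells. The upper bounds therefore hold whenever the assumptions are met on one known pair of adjacent cells on the rising part, whatever $m$ does elsewhere. We do not claim that the rates remain optimal for a class in which every profile has a peak.

For $\alpha=3$, the squared errors have order $n^{-\gamma}$ with the following exponents $\gamma$. The first row is the classical rate of a Fourier cut-off estimator applied to the true errors.

| | $\beta=2$ | $\beta=7/2$ | $\beta=6$ | $\beta\to\infty$ |
|---|---|---|---|---|
| $f$, errors observed | $3/4$ | $6/7$ | $11/12$ | $1$ |
| $f$, age in cells | $1/2$ | $2/3$ | $8/17$ | $0$ |
| $\sigma^2$, age in cells | $8/9$ | $2/3$ | $8/17$ | $0$ |

The case $\beta=2$ covers Laplace errors, which correspond to the double power law for income studied by Toda (2012). In general the two exponents in (1.3) agree when $(2\beta-1)(2\beta-3)=6(\alpha+1)$. The best rate is thus reached at $\beta=1+\frac12\sqrt{6\alpha+7}$.

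The estimators use $\Theta$, $\alpha$, $\beta$ and $B$, and we have not studied adaptation or computation. The assumptions exclude a linear profile with uniform design, and our constants are not uniform near that case. Whether the rates persist without (iii) remains open.

## Reference

Ahmad, I.A. (1992). Residuals density estimation in nonparametric regression, *Statist. Probab. Lett.*, **14**, 133-139.

Efromovich, S. (2005). Estimation of the density of regression errors, *Ann. Statist.*, **33**, 2194-2227.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems, *Ann. Statist.*, **19**, 1257-1272.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals, *Ann. Statist.*, **50**, 303-323.

Gohberg, I. and Heinig, G. (1976). The resultant matrix and its generalizations II. The continual analogue of the resultant operator, *Acta Math. Acad. Sci. Hungar.*, **28**, 189-209. (Russian)

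Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations, *Ann. Statist.*, **34**, 350-372.

Hall, P., Kay, J.W. and Titterington, D.M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression, *Biometrika*, **77**, 521-528.

Li, Z.Y. and Chai, G.X. Note on error density estimation in nonparametric regression and application to income data, Discussion Paper No. A-554, SFB 303, University of Bonn.

Manski, C.F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome, *Econometrica*, **70**, 519-546.

Pei, Z. and Shen, Y. (2016). The devil is in the tails: regression discontinuity design with measurement error in the assignment variable, arXiv:1609.01396.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection, *Math. Methods Statist.*, **18**, No. 4.

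Rosenblum, M. and Rovnyak, J. (1994). *Topics in Hardy Classes and Univalent Functions.* Birkhäuser.

Samb, R. (2011). Nonparametric kernel estimation of the error density, arXiv:1108.1945.

Toda, A.A. (2012). The double power law in income distribution: explanations and evidence, *J. Econ. Behav. Organ.*, **84**, 364-381.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.*, **36**, 646-664.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification, *IEEE Trans. Signal Process.*, **43**, 2982-2993.
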